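# Tight Integrality Gaps for Single-Node Relaxations of Capacitated Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levi, Shmoys, and Swamy conjectured that extended flow cover inequalities, which come from problems with a single demand node, give the natural LP for hard-capacitated facility location a constant integrality gap. We determine the gap of single-node relaxations up to constant factors, for unit demands and arbitrary opening costs and capacities. It is constant on planar graphs, on graphs excluding any fixed minor, and in fixed dimension. In general metrics it is $\Theta(\log n)$. The upper bounds use one family of flow covers, in the form known to suffice for one demand node. The lower bound survives all valid single-node inequalities, and even all valid inequalities whose assignment coefficients are bounded integers.

## 1 Introduction

In the *capacitated facility location problem with hard capacities*, a set $\mathcal F$ of facilities and a set $\mathcal D$ of clients lie in a metric space. Facility $i$ can be opened at most once, at cost $f_i$, and can then serve up to $u_i$ clients. Serving client $j$ from $i$ costs the distance $c_{ij}$. We seek a cheapest way to serve every client. Throughout, clients have unit demands, and $n=|\mathcal F|+|\mathcal D|$.

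The natural LP relaxation has an unbounded integrality gap. A standard remedy is to merge a set of clients into one demand node and add inequalities that are valid for the resulting *single-node* problem. The flow covers of Padberg, Van Roy, & Wolsey [19] are the main example, and Aardal [1] used them computationally. Levi, Shmoys, & Swamy [17] proved that the natural LP has gap at most 5 when all opening costs are equal. They conjectured that extended flow covers give a constant gap for arbitrary costs, as Carr, Fleischer, Leung, & Phillips [8] had shown for one demand node.

We show that the answer depends on the metric, and we determine how. The worst-case gap of the natural LP with single-node inequalities is as follows (Theorem 5.1).

| Metric | Integrality gap |
|---|---|
| arbitrary | $\Theta(\log n)$ |
| shortest paths in a given graph whose largest complete minor has $h$ vertices | $\Theta(\log h)$ |
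| doubling dimension $d$ | $\Theta(d)$ |
| Euclidean, dimension $d$ | $\Theta(\sqrt d)$ |

Thus the gap is constant in the plane and on planar networks. On a family of networks with arbitrary edge lengths, it is bounded if and only if the family excludes some minor.

The conjecture does not spell out its inequalities, so we bracket it from both sides. Our upper bounds use only the flow covers that are known to suffice for one demand node [7, 8]. With equal capacities, these follow from the natural LP and the extended flow covers of [19]. With unequal capacities, they are the extended flow covers obtained after first relaxing some capacities (see Section 2).

Our lower bounds allow every valid single-node inequality, and much more. The gap remains $\Omega(\log n)$ if we add all valid inequalities that merge the clients into at most $n^{1/13}$ nodes. It remains $\Omega((\log n)/K)$ if we also add all valid inequalities whose assignment coefficients are integers of absolute value at most $K$, whatever their other coefficients (Theorem 4.6). So no collection of inequalities with bounded integer assignment coefficients gives a constant gap in general metrics.

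The closest earlier work is that of Kolliopoulos & Moysoglou [15]. They proved an unbounded gap for the flow cover, effective capacity, and submodular inequalities of Aardal, Pochet, & Wolsey [2], and regarded this as disproving the conjecture. These families lack the extension terms of [19]. One extended inequality cuts off the fractional solution in their flow cover example. That instance occupies only two points, where our upper bound is a constant. For the uniform capacitated $k$-median problem, Li [18] showed that a single-node relaxation, the rectangle LP, has gap $\Omega(\log n)$. He used an expander with one surplus client per vertex, and our lower bound instance is modeled on his.

Constant guarantees in general metrics are known by other means. Local search gives a 5-approximation algorithm (Bansal, Garg, & Gupta [5]). An, Singh, & Svensson [4] gave a relaxation with constant gap based on multicommodity flows, and Kao [13] reduced its bound to about 9.1. We do not improve these ratios, and we have not optimized our constants. Our results show when single-node inequalities can replace the multicommodity machinery, and that in general they cannot.

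**Our Techniques.** We reduce the upper bound to a gap between flows and cuts. As in [4], we open the facilities with large LP value and give them as much demand as possible, using at most twice the LP value on each edge. The flow covers then imply a cut condition for the remaining demand: every region either contains enough fractional capacity for that demand or has much LP flow across its boundary.

To turn this condition into a cheap assignment, we pass to the dual. The dual prices can be taken to be a Lipschitz function on the metric space. We partition the space at random into clusters whose diameters are proportional to the local price, in the spirit of Lee & Naor [16], and sum the cut conditions weighted by price. Each edge is charged at essentially one distance scale. Hence we lose only the quality of a single-scale random partition, which is constant in planar graphs.

For the lower bound, the fractional solution circulates a little flow along every edge of a hypercube. Given any inequality of the permitted kind, we build a random integer solution tailored to it. The reduced costs of the inequality define a metric on the cube, and edge isoperimetry shows that the circulation pays for moving all surplus clients in this metric.

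## 2 A Linear Program

Facilities and clients are located at points of a finite metric space $(X,c)$, and several may share a point. Capacities are positive integers, and the instance is assumed to be feasible. The natural relaxation is

$$
\begin{aligned}
\min\quad & \sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij} &&&& \text{(P)}\\
\text{s.t.}\quad & \textstyle\sum_i x_{ij}=1 && \forall j && (1)\\
& 0\le x_{ij}\le y_i\le 1 && \forall i,j && (2)\\
& \textstyle\sum_j x_{ij}\le u_iy_i && \forall i. && (3)
\end{aligned}
$$

We write $x(A,J)=\sum_{i\in A,j\in J}x_{ij}$, $y(A)=\sum_{i\in A}y_i$, and so on. If $y$ is integral, the feasible vectors $x$ form a transportation polytope, and so each is a convex combination of integer assignments.

An inequality $\sum_{i,j}a_{ij}x_{ij}+\sum_i b_iy_i\ge b_0$ is *valid* if every integer solution satisfies it. We call the $a_{ij}$ its *assignment coefficients*. It is a *$k$-node inequality* if the clients can be split into $k$ groups so that $a_{ij}$ depends only on $i$ and the group of $j$. It is a *single-node inequality* if, for one set $J\subseteq\mathcal D$, it involves $x$ only through the sums $x(i,J)$. Every single-node inequality is a 2-node inequality.

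Let $J\subseteq\mathcal D$, let $A,L\subseteq\mathcal F$ be disjoint, and suppose that $q=|J|-u(A)>0$. The *flow cover inequality* for $(J,A,L)$ is

$$
q\,y(L)+x\big(\mathcal F\setminus(A\cup L),\,J\big)\ \ge\ q. \tag{4}
$$

It is valid: either a facility in $L$ is open, or at least $q$ clients of $J$ are served outside $A\cup L$. This is the form used in [7] for one demand node, following [8].

To compare (4) with [19], take a set $I$ of facilities with excess $\lambda=u(I)-|J|>0$ and $\bar u=\max_{i\in I}u_i>\lambda$, and a set $L'$ disjoint from $I$. The *extended flow cover inequality* is

$$
x(I\cup L',J)+\sum_{i\in I}(u_i-\lambda)^+(1-y_i)\ \le\ |J|+\sum_{i\in L'}\big(\max(\bar u,u_i)-\lambda\big)y_i .
$$

If $L=\emptyset$, then (4) follows from (P). Otherwise pick $i_0\in L$, and put $I=A\cup\{i_0\}$ and $L'=L\setminus\{i_0\}$. If we raise the capacities in $L$ to a common large value, the extended inequality becomes exactly (4). If all capacities equal $u$, no raising is needed: the extended inequality implies (4) when $q<u$, and (P) implies (4) when $q\ge u$.

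In the flow cover example of [15], there are $mu+1$ clients and $m$ free facilities of capacity $u$ at one point. The only other facilities that serve clients are $m+2$ costly ones, each open to the extent $10/m^2$. Taking $J=\mathcal D$, these free facilities as $A$, and the costly ones as $L$, inequality (4) reads $10(m+2)/m^2\ge1$. This fails for large $m$.

Finally, for $\beta\ge1$, we call $X$ *$\beta$-separable* if for every $\Delta>0$ there is a random partition of $X$ into parts of diameter at most $\Delta$ that separates any two points $v,w$ with probability at most $\beta c_{vw}/\Delta$. Subspaces inherit this property.

## 3 Rounding the LP

In this section we show that (P) together with (4) has gap $O(\beta)$ on every $\beta$-separable metric.

### 3.1 Instances with Spare Capacity

We first round solutions in which no facility is more than half open. A rounding of this kind is due to Abrams, Meyerson, Munagala, & Plotkin [3], and is also used in [4]. We include a short proof. It combines the clustering of [20] with the idea from [17] of paying for one extra facility per cluster.

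**Lemma 3.1.** *Let $S$ be a set of facilities, let clients $j$ have demands $r_j>0$, and suppose that for all $i\in S$ and all $j$,*

$$
\sum_{i\in S}z_{ij}=1,\qquad 0\le z_{ij}\le\hat y_i\le\tfrac12,\qquad \sum_j r_jz_{ij}\le u_i\hat y_i .
$$

*In polynomial time we can open a subset of $S$ and split the demands among the open facilities, respecting capacities, at total cost at most $18\big(\sum_i f_i\hat y_i+\sum_{i,j}r_jc_{ij}z_{ij}\big)$.*

*Proof.* Let $C_j=\sum_i c_{ij}z_{ij}$. Let $m_j$ be a median opening cost for $j$, so that $\{i:f_i\le m_j\}$ and $\{i:f_i\ge m_j\}$ each serve at least half of $j$. We use the cheap half to serve $j$ and the expensive half to pay for rounding. Put

$$
N_j=\{i\in S: f_i\ge m_j,\ c_{ij}\le4C_j\}.
$$

By Markov's inequality, $\hat y(N_j)\ge z(N_j,j)\ge\frac14$. Let $M_j$ be the least integer power of two that is at least $m_j$, or 0 if $m_j=0$.

Cluster the clients separately for each value of $M_j$, in increasing order of $C_j$. If $N_j$ meets $N_k$ for an earlier center $k$ with $M_k=M_j$, then $j$ joins $k$, and $c_{jk}\le8C_j$. Otherwise $j$ becomes a center. Move each demand to its center.

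Consider the transportation problem in which center $k$ may use any facility $i\in S$ with $f_i\le M_k$, at unit cost $c_{ik}+f_i/u_i$, and facility $i$ has capacity $u_i$. Restrict each $z_{\cdot j}$ to the facilities with $f_i\le m_j$, and rescale it by a factor of at most 2. This gives a feasible solution, because $2u_i\hat y_i\le u_i$. Its cost is at most $10\sum_jr_jC_j+2\sum_if_i\hat y_i$.

Add a dummy node that absorbs unused capacity at no cost, take a basic optimal solution, and open every facility that serves a center. The terms $f_i/u_i$ pay for the facilities that are full. The support of the solution is a forest; root the tree containing the dummy node at that node. An open facility that is not full is a child of the dummy node and has some center $k$ as a child. It costs at most $M_k$, and distinct facilities have distinct children. So these facilities cost at most

$$
\sum_kM_k\ \le\ 4\sum_i\hat y_i\sum_{k:\,i\in N_k}M_k\ \le\ 16\sum_if_i\hat y_i .
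$$

The last step holds because the nonzero terms of the inner sum are distinct powers of two, each less than $2f_i$. Moving the demands back from the centers costs at most $8\sum_jr_jC_j$. Adding these bounds proves the lemma. □

### 3.2 The Algorithm

Let $(x,y)$ be feasible for (P), with facility cost $F=\sum_if_iy_i$ and assignment cost $C=\sum_{i,j}c_{ij}x_{ij}$. Let $B=\{i:y_i\ge\frac1{32}\}$ and $S=\mathcal F\setminus B$.

1. **Using the large facilities.** Open every facility in $B$. Compute a maximum flow $g$ from the clients to $B$ subject to $0\le g_{ij}\le2x_{ij}$, $g(B,j)\le1$, and $g(i,\mathcal D)\le u_i$. Let $r_j=1-g(B,j)$ be the *residual demand* of $j$. If all residual demands are zero, go to step 3.

2. **Serving the residual demand.** Solve the following LP, in which $i$ ranges over $S$ and $j$ over the clients with $r_j>0$:
$$
\min\ \sum_{i,j}r_jc_{ij}z_{ij}\quad\text{s.t.}\quad\sum_iz_{ij}=1,\quad 0\le z_{ij}\le16y_i,\quad\sum_jr_jz_{ij}\le16u_iy_i. \tag{R}
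$$
Round its solution by Lemma 3.1, with $\hat y=16y$.

3. **Assigning clients.** Compute a cheapest integer assignment of all clients to the open facilities.

### 3.3 Analysis

Our task is to show that (R) is feasible and cheap. Lemma 3.2 derives a cut condition from the flow covers, Lemma 3.3 constructs the partition, and Lemma 3.4 combines the two by duality.

We identify a set $Q\subseteq X$ with the clients and facilities located in it. Let $r(Q)$ be the residual demand in $Q$, and let $x(\delta Q)$ be the sum of $x_{ij}$ over pairs with exactly one of $i,j$ in $Q$. Define the *usable capacity* of $Q$ as

$$
\operatorname{cap}(Q)=\sum_{i\in S\cap Q}\min\big(u_i,r(Q)\big)\,y_i .
$$

**Lemma 3.2.** *For every $Q\subseteq X$, either*

$$
r(Q)\le2x(\delta Q)+2\operatorname{cap}(Q), \tag{5}
$$

*or we can find in polynomial time an inequality (4) that $(x,y)$ violates.*

*Proof.* Form a digraph on $\mathcal D\cup B$ with an arc $j\to i$ when $g_{ij}<2x_{ij}$, and an arc $i\to j$ when $g_{ij}>0$. Let $J_0$ and $A_0$ be the clients and facilities reachable from the clients with positive residual demand, including those clients themselves. Since $g$ is maximum, every facility in $A_0$ is full. By the definition of the arcs, these facilities receive flow only from $J_0$, and $g_{ij}=2x_{ij}$ whenever $j\in J_0$ and $i\in B\setminus A_0$.

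Put $J=J_0\cap Q$, $A=A_0\cap Q$, and $L=\{i\in S\cap Q:u_i\ge r(Q)\}$. If $y(L)\ge\frac12$, then $2\operatorname{cap}(Q)\ge r(Q)$ and (5) holds. So assume that $y(L)<\frac12$. Write

$$
e=x\big((B\cap Q)\setminus A,\,J\big),\qquad x_{\rm in}=x(\mathcal F\cap Q,\,\mathcal D\setminus Q),\qquad x_{\rm out}=x(\mathcal F\setminus Q,\,\mathcal D\cap Q).
$$

We have $|J|=r(Q)+g(B,J)$ and $u(A)=g(A,J)+g(A,J_0\setminus Q)$. Hence

$$
q:=|J|-u(A)=r(Q)+g(B\setminus A,J)-g(A,J_0\setminus Q)\ \ge\ r(Q)+2e-2x_{\rm in}. \tag{6}
$$

Suppose that $q>0$ and that (4) holds for $(J,A,L)$. A facility outside $A\cup L$ lies outside $Q$, in $(B\cap Q)\setminus A$, or in $(S\cap Q)\setminus L$. By (3), the facilities of the last kind serve at most $\operatorname{cap}(Q)$ in total. So (4) gives

$$
q/2\ \le\ x_{\rm out}+e+\operatorname{cap}(Q).
$$

This bound also holds trivially if $q\le0$. Combining it with (6) cancels $e$ and gives (5), since $x(\delta Q)=x_{\rm in}+x_{\rm out}$. Thus, if (5) fails, then $q>0$ and the inequality for $(J,A,L)$ is violated. □

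**Lemma 3.3.** *Let $X$ be $\beta$-separable, and let $\alpha:X\to\mathbb R_{\ge0}$ satisfy $|\alpha(v)-\alpha(w)|\le c_{vw}$ for all $v,w$. There is a random partition of $X$ into clusters $Q$ with weights $\theta_Q\ge0$ such that*

*(i) $\theta_Q\le\alpha(v)\le4\theta_Q$ for all $v\in Q$;*

*(ii) if $\theta_Q>0$, then $Q$ has diameter at most $\theta_Q/2$; and*

*(iii) $\mathbb E\big[\sum_Q\theta_Q\,x(\delta Q)\big]\le6\beta C$.*

*Proof.* For each integer $s$, choose $t_s\in[2^s,2^{s+1})$ so that $W_s=\{v:\alpha(v)\ge t_s\}$ minimizes $x(\delta W_s)$. The minimum is at most the average over the interval, so

$$
\sum_s2^s\,x(\delta W_s)\ \le\ \int_0^\infty x\big(\delta\{\alpha\ge t\}\big)\,dt\ =\ \sum_{i,j}x_{ij}|\alpha(i)-\alpha(j)|\ \le\ C .
$$

Partition each nonempty band $X_s=W_s\setminus W_{s+1}$ at random with $\Delta=2^{s-1}$, and give its parts weight $2^s$. The points with $\alpha=0$ form one more cluster, of weight 0. Then (i) and (ii) hold.

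Pairs that are not in a common band contribute $\sum_s2^sx(\delta X_s)$ to the sum in (iii). This is at most $\frac32C$, because $x(\delta X_s)\le x(\delta W_s)+x(\delta W_{s+1})$. A pair $i,j$ within $X_s$ is separated with probability at most $\beta c_{ij}/2^{s-1}$, and then contributes $2\cdot2^sx_{ij}$. Such pairs add at most $4\beta C$ in expectation. □

**Lemma 3.4.** *If $X$ is $\beta$-separable and (5) holds for every $Q\subseteq X$, then (R) is feasible and has value at most $48\beta C$.*

*Proof.* Eliminate the dual variables of the constraints $z_{ij}\le16y_i$. The dual of (R) then asks for the maximum, over all $\alpha$ and all $\gamma\ge0$, of

$$
\Phi(\alpha,\gamma)=\sum_jr_j\alpha_j-16\sum_{i\in S}y_i\Big(u_i\gamma_i+\sum_jr_j(\alpha_j-c_{ij}-\gamma_i)^+\Big).
$$

By LP duality, it suffices to show that $\Phi\le48\beta C$ always.

We may assume that $r(X)>0$, and then (5) for $Q=X$ gives $y(S)\ge\frac12$. Fix $\gamma$. The function $\Phi$ is separable and concave in the variables $\alpha_j$. It is maximized by $\alpha_j=\alpha(j)$, where for every point $v\in X$ we define

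$$
\alpha(v)=\min\Big\{t:\ 16\,y\big(\{i\in S:c_{iv}+\gamma_i\le t\}\big)\ge1\Big\}.
$$

This function is nonnegative, and $|\alpha(v)-\alpha(w)|\le c_{vw}$ by the triangle inequality. Take the partition of Lemma 3.3.

Consider a cluster $Q$ with $\theta_Q>0$ and a facility $i\in S\cap Q$. Every client $j\in Q$ has $\alpha_j-c_{ij}\ge\theta_Q/2$. So the expression that multiplies $y_i$ in $\Phi$ is at least

$$
u_i\gamma_i+r(Q)\big(\theta_Q/2-\gamma_i\big)^+\ \ge\ \min\big(u_i,r(Q)\big)\,\theta_Q/2 .
$$

If $\theta_Q=0$, the final lower bound is trivial. Using $\alpha_j\le4\theta_Q$ for $j\in Q$, we obtain

$$
\Phi(\alpha,\gamma)\ \le\ 4\sum_Q\theta_Q\big(r(Q)-2\operatorname{cap}(Q)\big). \tag{7}
$$

By (5), this is at most $8\sum_Q\theta_Q\,x(\delta Q)$. Taking expectations completes the proof. □

We can now bound the cost of the algorithm.

**Theorem 3.5.** *Consider an instance with unit demands and arbitrary opening costs and capacities on a $\beta$-separable metric. If $(x,y)$ satisfies (P) and all inequalities (4), then the algorithm returns an integer solution of cost at most $288F+866\beta C$.*

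*Proof.* Opening $B$ costs at most $32\sum_{i\in B}f_iy_i$, and $g$ costs at most $2C$. By Lemmas 3.2 and 3.4, (R) has a solution of value at most $48\beta C$. Since $16y_i\le\frac12$ on $S$, Lemma 3.1 applies, and serves the residual demand at cost at most $288\sum_{i\in S}f_iy_i+864\beta C$. Together with $g$, this fractionally assigns every client to open facilities within their capacities. Step 3 finds an integer assignment that costs no more. □

The analysis also tells us which flow covers to generate.

**Corollary 3.6.** *Suppose that $\beta$ is known and that the partitions witnessing $\beta$-separability can be sampled in polynomial time. Given any $(x,y)$ feasible for (P), in expected polynomial time we can find either a violated inequality (4) or an integer solution of cost at most $288F+1730\beta C$.*

*Proof.* Run step 1, and test (5) for $Q=X$. If it fails, apply Lemma 3.2. If there is no residual demand, or if (R) has a solution of value at most $96\beta C$, finish the algorithm.

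Otherwise, compute a dual solution with $\Phi>96\beta C$, and replace $\alpha$ by the maximizer in the proof of Lemma 3.4. Sample partitions until $\sum_Q\theta_Qx(\delta Q)\le12\beta C$. Each trial succeeds with probability at least $\frac12$. By (7), some cluster violates (5), and Lemma 3.2 yields a violated inequality. □

## 4 A Matching Lower Bound

### 4.1 The Instance

Fix integers $d\ge100$ and $1\le K\le d$. Let $V=\{0,1\}^d$, $N=2^d$, and $U=N^2$. We use either the Hamming or the Euclidean metric on $V$. In both, the edges of the cube have length 1.

At each vertex $v$, place $U+1$ clients, a *free* facility $o_v$ of cost 0, and a *costly* facility $e_v$ of cost $\sqrt N$. Every facility has capacity $U$. Thus $n\le2N^3$.

Let $\tau=256K$. Define $\bar y_{o_v}=1$ and $\bar y_{e_v}=1/\sqrt N$. For a client $j$ at $v$, and each neighbor $w$ of $v$, put

$$
\bar x_{e_vj}=\frac1{U+1},\qquad \bar x_{o_wj}=\frac{\tau}{d(U+1)},\qquad \bar x_{o_vj}=\frac{U-\tau}{U+1}\ \ge\ \frac12 .
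$$

All other entries are zero. Each free facility has load $U$, and each costly facility has load 1. So $(\bar x,\bar y)$ is feasible for (P), and its cost is $N+\tau N\le257KN$.

**Lemma 4.1.** *Every integer solution costs at least $Nd/40$ in the Hamming metric, and at least $N\sqrt d/9$ in the Euclidean metric.*

*Proof.* Let $Y$ be the set of vertices whose costly facility is open. It is nonempty, since the free facilities lack the capacity to serve everyone. If $|Y|\ge d\sqrt N$, the opening cost is at least $dN$, so assume otherwise.

Let $\psi(v)$ be the distance from $v$ to $Y$. Serving $j$ from $i$ costs at least $\psi(j)-\psi(i)$. Since $\psi$ vanishes at the open costly facilities, the assignment cost is at least $\sum_v\big((U+1)-U\big)\psi(v)=\sum_v\psi(v)$.

By Hoeffding's inequality, a Hamming ball of radius $d/20$ contains at most $Ne^{-0.405d}$ vertices. For $d\ge100$ we have $d\sqrt N\,e^{-0.405d}\le\frac12$. So at least half of the vertices are at Hamming distance at least $d/20$ from $Y$, and both bounds follow. □

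### 4.2 Analysis

Fix a valid inequality $a\cdot x+b\cdot y\ge b_0$. Lemma 4.3 gives a sufficient condition for $(\bar x,\bar y)$ to satisfy it. Lemmas 4.4 and 4.5 verify this condition for our two kinds of inequality.

We use one consequence of Harper's edge-isoperimetric inequality [12]. That inequality says that at least $|W|(d-\log_2|W|)$ cube edges leave any nonempty set $W\subseteq V$. In particular,

$$
\text{at least } d|W|/4 \text{ edges leave } W \text{ whenever } |W|\le N^{3/4}. \tag{8}
$$

Consider the transportation problem with costs $a$ in which each client supplies $U/(U+1)$ and each free facility receives exactly $U$. The restriction of $\bar x$ to the free facilities is feasible for it. Let $x^*$ be an optimal solution, and let $(p_w)_{w\in V}$ be optimal dual prices for the free facilities. If $a$ is integral, we take $p$ integral, which is possible by total unimodularity. The *reduced costs*

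$$
\tilde a_{wj}=a_{o_wj}+p_w-\min_{w'}\big(a_{o_{w'}j}+p_{w'}\big)
$$

are nonnegative and vanish on the support of $x^*$. Hence

$$
\Lambda=\sum_{w,j}\tilde a_{wj}\,\bar x_{o_wj}
$$

is exactly the amount by which the cost of the restriction of $\bar x$ exceeds that of $x^*$.

For $v,w\in V$, let $\ell(v,w)$ be the $8N$-th smallest of the values $\tilde a_{wj}$, over the clients $j$ at $v$. Let $\rho$ be the shortest-path distance in the complete graph on $V$ with edge lengths $\max\big(\ell(v,w),\ell(w,v)\big)$. Let $E$ be the set of cube edges.

**Lemma 4.2.** $\sum_{vw\in E}\rho(v,w)\le d\Lambda/(128K)$.

*Proof.* At least half of the clients at $v$ have $\tilde a_{wj}\ge\ell(v,w)$. So, for each neighbor $w$, the flow from the clients at $v$ to $o_w$ contributes at least $\frac{\tau}{2d}\ell(v,w)$ to $\Lambda$. Sum over both orientations of all cube edges. □

Call a partition of $V$ *admissible* if every class has at least $\sqrt N$ vertices. Its *spread* is

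$$
\sum_{\text{classes }W}\ \frac1{|W|}\sum_{v,w\in W}\rho(v,w).
$$

**Lemma 4.3.** *If some admissible partition has spread at most $\Lambda/2$, then $a\cdot\bar x+b\cdot\bar y\ge b_0$.*

*Proof.* Let $x^0$ equal $\bar x$ on the costly facilities and $(\bar x+x^*)/2$ on the free ones. It has the same loads as $\bar x$, and $a\cdot x^0=a\cdot\bar x-\Lambda/2$. Every client at $v$ sends at least $\frac14$ of its demand to $o_v$ in $x^0$.

Choose one vertex uniformly from each class, and let $\omega(v)$ be the vertex chosen from the class of $v$. For each $v$, modify $x^0$ in three steps.

1. Move the unit of load at $e_v$ to $o_v$.
2. Follow a simple shortest path from $v$ to $\omega(v)$ that realizes $\rho(v,\omega(v))$. For each step from $v'$ to $w'$, move one unit from $o_{v'}$ to $o_{w'}$. Take it equally from the $8N$ clients $j$ at $v'$ with the smallest $\tilde a_{w'j}$.
3. Move one unit from $o_{\omega(v)}$ to $e_{\omega(v)}$, taken equally from all clients at $\omega(v)$.

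In total, a client loses at most $N/(8N)+N/(U+1)\le\frac14$ from the free facility at its own vertex. So the resulting assignment $x'$ is nonnegative. Every free facility still has load $U$, each chosen costly facility has load at most $N\le U$, and the other costly facilities have load 0.

Open all free facilities and the chosen costly ones. Each costly facility is chosen with probability at most $1/\sqrt N$. By opening further ones at random, we get an integral vector $y'$ with $\mathbb E[y']=\bar y$. Every outcome $(x',y')$ is a convex combination of integer solutions, so $a\cdot x'+b\cdot y'\ge b_0$.

It remains to show that $\mathbb E[a\cdot x']\le a\cdot\bar x$. Let $\pi_v$ be the average of $a_{e_vj}-a_{o_vj}$ over the clients $j$ at $v$. Steps 1 and 3 together change $a\cdot x$ by $\pi_{\omega(v)}-\pi_v$. In step 2, each client that is moved has

$$
a_{o_{w'}j}-a_{o_{v'}j}=\tilde a_{w'j}-\tilde a_{v'j}+p_{v'}-p_{w'}\ \le\ \ell(v',w')+p_{v'}-p_{w'} .
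$$

So step 2 adds at most $\rho(v,\omega(v))+p_v-p_{\omega(v)}$.

Now sum over $v$ and take expectations. Since $\omega(v)$ is uniform in the class of $v$, the terms in $\pi$ and $p$ cancel within each class. The terms in $\rho$ sum to the spread. Thus $\mathbb E[a\cdot x']\le a\cdot x^0+\Lambda/2=a\cdot\bar x$. □

**Lemma 4.4.** *If the inequality is a $k$-node inequality with $k\le N^{1/4}$, then some admissible partition has spread at most $\Lambda/2$.*

*Proof.* Clients in the same group have the same reduced costs. Color each vertex with a group that has the most clients there. That group has at least $N^{7/4}\ge8N$ clients at the vertex.

If $j$ belongs to the group that colors $w$, then the clients of this group at $w$ contribute at least $\frac12N^{7/4}\tilde a_{wj}$ to $\Lambda$. Hence $\tilde a_{wj}\le2\Lambda/N^{7/4}$. It follows that $\rho(v,w)\le2\Lambda/N^{7/4}$ whenever $v$ and $w$ have the same color.

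Call a color *common* if at least $\sqrt N$ vertices have it. The other colors cover at most $N^{3/4}$ vertices. Let $\phi(v)$ be the $\rho$-distance from $v$ to the nearest vertex of a common color. For each $t\ge0$, (8) applies to the set $\{\phi>t\}$. Integrating over $t$ and using Lemma 4.2,

$$
\frac d4\sum_v\phi(v)\ \le\ \sum_{vw\in E}|\phi(v)-\phi(w)|\ \le\ \sum_{vw\in E}\rho(v,w)\ \le\ \frac{d\Lambda}{128}.
$$

So $\sum_v\phi(v)\le\Lambda/32$.

Form one class for each common color, and add each remaining vertex to the class of its nearest vertex of a common color. This partition is admissible. Within a class, $\rho(v,w)\le\phi(v)+\phi(w)+2\Lambda/N^{7/4}$. The spread is therefore at most $\Lambda/16+2\Lambda/N^{3/4}\le\Lambda/2$. □

**Lemma 4.5.** *If every $a_{ij}$ is an integer of absolute value at most $K$, then some admissible partition has spread at most $\Lambda/2$.*

*Proof.* Each $o_w$ serves some client $j$ in $x^*$, and $\tilde a_{wj}=0$ implies that $p_w-p_{w'}\le2K$ for all $w'$. Thus the reduced costs, and hence the values of $\rho$, are integers between 0 and $4K$.

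Divide $V$ into the equivalence classes of the relation $\rho(v,w)=0$. Call a class *small* if it has fewer than $\sqrt N$ vertices, and let $s$ be the total number of vertices in small classes. Every cube edge that leaves a class has $\rho\ge1$, and an edge leaves at most two classes. By (8) and Lemma 4.2,

$$
ds/8\ \le\ d\Lambda/(128K),\qquad\text{that is,}\qquad s\le\Lambda/(16K).
$$

Merge all small classes with one class that is not small. If there is none, use the single class $V$. The partition is admissible. Only the merged class $W$ contributes to the spread, through at most $2s|W|$ ordered pairs. So the spread is at most $2s\cdot4K\le\Lambda/2$. □

Combining these lemmas gives the lower bound.

**Theorem 4.6.** *For all integers $d\ge100$ and $1\le K\le d$, there is an instance on $\{0,1\}^d$ with unit demands, equal capacities, and $n\le2^{3d+1}$ that has the following property. Add to (P)*

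*(i) all valid $k$-node inequalities with $k\le2^{d/4}$, and*

*(ii) all valid inequalities whose assignment coefficients are integers of absolute value at most $K$.*

*The resulting relaxation has integrality gap $\Omega(d/K)$ in the Hamming metric, and $\Omega(\sqrt d/K)$ in the Euclidean metric.*

*Proof.* By Lemmas 4.3–4.5, the point $(\bar x,\bar y)$ satisfies all these inequalities. It costs at most $257KN$, and Lemma 4.1 bounds the integer optimum from below. □

Here $d=\Theta(\log n)$ and $2^{d/4}\ge n^{1/13}$, which gives the bounds stated in the introduction.

## 5 The Gap in Specific Metrics

We use the following known bounds on separability.

- Every metric on $n$ points is $O(\log n)$-separable (Bartal [6]).
- The shortest-path metric of a graph with no complete minor on $h+1$ vertices is $O(\log h)$-separable (Conroy & Filtser [10]). A constant bound for each fixed $h$ is due to Klein, Plotkin, & Rao [14].
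- A metric of doubling dimension $d\ge1$ is $O(d)$-separable (Gupta, Krauthgamer, & Lee [11]).
- A finite subset of Euclidean $\mathbb R^d$ is $O(\sqrt d)$-separable (Charikar et al. [9]).

**Theorem 5.1.** *Consider instances with unit demands and arbitrary opening costs and capacities. Strengthen (P) by any family of valid single-node inequalities that includes (4). The worst-case integrality gap is*

*(a) $\Theta(\log n)$ over all instances with at most $n$ facilities and clients;*

*(b) $\Theta(\log h)$ over all instances on any given connected graph $G$ with arbitrary nonnegative edge lengths, where $h\ge2$ is the order of the largest complete minor of $G$;*

*(c) $\Theta(d)$ over all instances of doubling dimension at most $d$, for $d\ge1$;*

*(d) $\Theta(\sqrt d)$ over all instances in Euclidean $\mathbb R^d$.*

*The implied constants are absolute, and the lower bounds hold with equal capacities.*

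*Proof.* The upper bounds follow from Theorem 3.5 and the bounds above.

For the lower bounds we may assume that the parameter is large, since every gap is at least 1. We apply Theorem 4.6 with $K=1$. Parts (a) and (d) are immediate. Part (c) follows because a metric on $2^d$ points has doubling dimension at most $d$.

For (b), let $d=\lfloor\log_2h\rfloor$, so that $G$ contains the $d$-dimensional cube as a minor. Give length 0 to the edges inside each branch set, and length 1 to one edge representing each cube edge. Give length $d$ to all other edges. The distances between branch sets are then exactly the Hamming distances, so the instance of Section 4.1 can be placed on $G$. □

Theorem 4.6 shows that a constant gap in general metrics needs assignment coefficients of size $\Omega(\log n)$, if they are integers. We do not know whether coefficients of this size suffice.
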